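# Optimal network inference via process motifs in large, partially recorded random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise edge measures (PEMs) are cheap to compute, but indirect paths bias them. We determine how much any other method could gain for a linear autoregressive model with slow mean-reversion, isotropic noise, and known parameters, on dense random networks with centered weights. Suppose that the weights are Gaussian and that one records $m$ of $n$ nodes for $N$ steps, with $N/n\to\gamma\in(0,\infty]$ and $m\log(2+N/n)=o(n)$. We find the exact limit of the smallest mean squared error with which any method can estimate an edge weight. Linear combinations of the lagged covariances of the edge's two endpoints come arbitrarily close to this limit. For independent weights and $\gamma=\infty$, the optimal relative root-mean-square error is $\epsilon^2\Delta t/(2\tau-\Delta t)$, where $\epsilon$ is the coupling strength, $\Delta t$ the sampling period, and $\tau$ the characteristic time. An explicit three-term PEM attains it. For unweighted networks, with $m$ fixed and $N$ proportional to $n$, we find the optimal accuracy of edge detection. Finally, for large Gaussian networks and unlimited data, the smallest mean squared error has order $\max\{1-2m/n,0\}$. Error-free inference is thus possible exactly when one records at least half of the nodes.

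## I. Introduction

Neuroscientists, geneticists, and economists routinely reconstruct networks from recordings of node activity. The networks are often large, and the recordings usually cover few of their nodes. A practitioner must then choose among hundreds of measures of dependence [1], which range from lagged correlation to Granger causality [2] and transfer entropy [3]. Simulations can rank these measures, but they cannot show whether a better one exists. We therefore ask (1) how accurate the best method is, (2) whether a cheap method matches it, and (3) how much of a network one must record to remove the error altogether.

Schwarze, Ichinaga, and Brunton [4] approached the design of pairwise edge measures (PEMs) through process motifs, which are pairs of walks with a common source. They combined two lagged covariances to cancel either the motif for a confounding factor (their measure LCCF) or the motif for reverse causation (LCRC). They called a measure *ideal* if only the direct edge contributes to it, and they knew of no such measure. They also identified the loss of accuracy in large networks as an open problem.

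For symmetric couplings, a difference of two lagged covariances is ideal [5,6], and regression can recover some undirected networks despite hidden nodes [7]. For directed networks, Geiger et al. [8] proved identifiability results when at most half of the nodes are hidden. They assumed either non-Gaussian noise or no feedback to the hidden nodes. Mean-field calculations describe how hidden nodes bias particular estimators [9,10], and they suggest that couplings inferred from small samples of neurons resemble covariances [11]. Malizia et al. [12] derived limits for reconstruction with a mutual-information score. We know of no earlier result that gives the exact optimal error, over all methods, for a strongly coupled directed network with hidden nodes.

We obtain this error for the order-1 model of Ref. [4] on dense, centered Gaussian networks, when the recorded fraction of nodes vanishes at the rate stated in Theorem 1. The main step is to compute the joint density of the process-motif counts and then to shift the counts in directions that lagged covariances cannot detect. Our tools are classical: path expansions [13], banded reductions of Gaussian matrices [14], Hájek's convolution argument [15], inner functions [16], and stochastic realization theory [17].

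Section II defines the problem, and Section III describes process motifs in large networks. In Section IV, we state the optimal error and an optimal PEM. In Section V, we treat unweighted networks and large recorded fractions. Section VI discusses limitations. The proofs are in the appendices.

## II. Network inference from a subset of nodes

### A. Random networks

Let $A=(\xi_{ij})/\sqrt n$, where $\xi_{ij}$ is the weight of the edge $j\to i$. The pairs $(\xi_{ij},\xi_{ji})$, $i>j$, are independent copies of an exchangeable pair with means 0, variances 1, and correlation $\rho\in(-1,1)$. We consider two ensembles.

* In a *Gaussian network*, the pairs are Gaussian, and the $\xi_{ii}$ are independent $\mathcal N(0,1+\rho)$ variables.
* In an *unweighted network* with edge density $d_e\in(0,1)$ and edge reciprocity $r_e$, we set $\xi_{ij}=(\mathbf 1_{j\to i}-d_e)/\sqrt{d_e(1-d_e)}$ and $\xi_{ii}=0$. Then $\rho=(r_e-d_e)/(1-d_e)$.

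Reference [4] does not center its adjacency matrices. Centering models uniform inhibition, and it keeps the fluctuations of indirect motifs as large as the direct signal when $n\to\infty$.

### B. Dynamics

Fix $h=\Delta t/\tau\in(0,1]$ and $\epsilon\in(0,1)$. The order-1 stochastic delay-difference (SDD) model is

$$\mathbf x_{t+1}=K\mathbf x_t+\boldsymbol\eta_t,\qquad K=aI+bA,\qquad a=1-h,\qquad b=\frac{h\epsilon}{1+|\rho|},$$

with independent $\boldsymbol\eta_t\sim\mathcal N(0,I)$. The divisor $1+|\rho|$ is the limiting spectral radius of $A$, so $K$ is stable with probability tending to 1 [18].

The data are $N$ consecutive steady-state observations of the nodes $1,\dots,m$, where $m\ge2$. (If $K$ is unstable, let the data be white noise.) With $\Pi=[I_m\ 0]$, the recorded process has spectral density

$$F(z)=\Pi(z-K)^{-1}(z^{-1}-K^T)^{-1}\Pi^T .$$

Its lag-$k$ covariance is $S^{(k)}=\oint z^kF$, where $\oint$ denotes the average over $|z|=1$.

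### C. Estimators

By symmetry, it suffices to study the edge $1\to2$. Define

$$\mathcal R(m,N)=\inf_{\hat\xi}\ \mathbb E\big[(\hat\xi-\xi_{21})^2;\ K\text{ stable}\big],$$

where $\hat\xi$ ranges over all measurable functions of the data and the model parameters. Guessing $\hat\xi=0$ gives a risk that tends to 1. We write $N=\infty$ when $F$ is known exactly.

A *linear PEM* has the form $f_w=\sqrt n\sum_kw_k\hat S^{(k)}_{21}$. Here $\hat S^{(k)}_{21}=N^{-1}\sum_tx^{(2)}_{t+k}x^{(1)}_t$, summed over the available times. Its *filter* $w(z)=\sum_kw_kz^k$ has real, exponentially decaying coefficients.

## III. Process motifs in large random networks

### A. Limit law

The weighted counts of process motifs are the entries of $M_{pq}=\Pi A^p(A^T)^q\Pi^T$. In our indexing, $(p,q)=(1,0)$ is the direct edge. With $s(z)=b/(z-a)$, we have

$$F=b^{-2}|s|^2\sum_{p,q\ge0}s^p\bar s^{\,q}M_{pq}\qquad(|z|=1)\tag{1}$$

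with probability tending to 1.

The map $\sigma(U)=U/(1+\rho U^2)$ is holomorphic and injective near the closed unit disk, and $|\sigma|\ge1/(1+|\rho|)$ on the unit circle. Since $|s|\le\epsilon/(1+|\rho|)$, Schwarz's lemma shows that $u(z):=\sigma^{-1}(s(z))$ satisfies $|u|\le\epsilon$. Set

$$\phi=\frac{|u|^2}{b^2(1-|u|^2)} .$$

Let $\mathcal H$ be the Hilbert space of real square-summable arrays $g=(g_{pq})_{p+q\ge1}$. We identify $g$ with the function $g(U,V)=\sum g_{pq}U^pV^q$, so that $\mathcal H$ lies in the Hardy space of the bidisk. Define

$$(Tg)(z)=g\big(u(z),\overline{u(z)}\big),\qquad \Sigma_{pq,p'q'}=\rho^{|p-p'|}\,\mathbf 1[p+q=p'+q'] .$$

The blocks of $\Sigma$ are covariance matrices of a stationary AR(1) chain, so $\Sigma$ and $\Sigma^{-1}$ are bounded.

Let $W$ be a random array with covariance $\Sigma$, in which $(W_{10},W_{01})=(\xi_{21},\xi_{12})$ and the other entries form a centered Gaussian family independent of this pair.

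**Lemma 1.** *For either ensemble and fixed $m$, the functions $\zeta_n=\sqrt n\,(F/\phi-I)$ are tight in the uniform norm. In every joint subsequential limit, the triples $(\xi_{ij},\xi_{ji},\zeta_{ij})$, $i>j$, are independent copies of $(W_{10},W_{01},TW)$. They are jointly independent of the diagonal of $\zeta$.*

### B. Contribution vectors

The *contribution vector* of a filter $w$ is $c_{pq}=\oint w\phi\,u^p\bar u^{\,q}$. If $N/n\to\gamma\in(0,\infty]$, then, jointly with $\xi_{21}$ and for any finite set of filters,

$$f_w\ \Rightarrow\ X(w\phi),\qquad X(\psi):=\oint\psi\,TW+\gamma^{-1/2}G(\psi).\tag{2}$$

Here $G$ is independent Gaussian white noise, with $\operatorname{Var}G(\psi)=\oint|\psi|^2$. We derive Lemma 1 and Eq. (2) in Appendix A. The limiting error of $f_w$ therefore has variance

$$\mathcal E(w)=\langle c-U,\Sigma(c-U)\rangle+\gamma^{-1}\oint|w\phi|^2 .$$

The infimum of $\mathcal E(w)$ is the squared distance from $(\Sigma^{1/2}U,0)$ to the space of vectors $(\Sigma^{1/2}c,\gamma^{-1/2}w\phi)$. Since $\langle c,g\rangle=\oint w\phi\,Tg$, the orthogonal complement consists of the vectors $(\Sigma^{-1/2}g,-\gamma^{1/2}\overline{Tg})$. Hence

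$$\mathcal E_\gamma:=\inf_w\mathcal E(w)=\sup_{0\ne g\in\mathcal H}\frac{g_{10}^2}{\mathcal J(g)},\qquad\mathcal J(g)=\langle g,\Sigma^{-1}g\rangle+\gamma\oint|Tg|^2 .\tag{3}$$

For $\gamma=\infty$, one omits the second components and the last term, and the supremum is over $g\in\ker T$.

## IV. From process motifs to an optimal pairwise edge measure

### A. The optimal error

Our main theorem says that nonlinear statistics and further recorded nodes cannot improve on Eq. (3).

**Theorem 1.** *For a Gaussian network, suppose that $N/n\to\gamma\in(0,\infty]$ and $m\log(2+N/n)=o(n)$. Then*

$$\lim_{n\to\infty}\mathcal R(m,N)=\mathcal E_\gamma\ge\mathcal E_\infty>0 .$$

*Moreover, for any sequence of estimators, every subsequential limit law of $\hat\xi-\xi_{21}$ is the convolution of $\mathcal N(0,\mathcal E_\gamma)$ with a probability law.*

The proof is in Appendix C. The theorem allows any $m=o(n)$ when $N$ is proportional to $n$, and any $m=o(n/\log n)$ when $N$ is polynomial in $n$. For fixed $m$, it allows $N=e^{o(n)}$. Its lower bound covers Granger causality and transfer entropy, including their versions conditioned on all recorded nodes.

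### B. An explicit optimal measure

**Theorem 2.** *If $\rho=0$, then $\mathcal E_\infty=\theta^2$, where*

$$\theta=\frac{b^2}{1-a^2}=\frac{\epsilon^2\,\Delta t}{2\tau-\Delta t}.$$

*The infimum in Eq. (3), with $\gamma=\infty$, is attained by the filter*

$$w^*(z)=\frac{1+\theta}{b}\,(z-a)\Big(|z-a|^2-2b^2+\frac{b^4}{|z-a|^2}\Big).$$

The proof is in Appendix B. The covariance form of LCRC has filter $z-a$. Up to boundary terms, the optimal measure $f^*=f_{w^*}$ is thus proportional to

$$\mathrm{LCRC}[\mathbf x^-]-2b^2\,\mathrm{LCRC}[\mathbf x]+b^4\,\mathrm{LCRC}[\mathbf x^+],$$

where $\mathbf x^-_t=\mathbf x_t-a\mathbf x_{t-1}$ and $\mathbf x^+_t=\mathbf x_t+a\mathbf x^+_{t-1}$. It takes $O(N)$ operations per node pair.

### C. Comparison with two-lag measures

Let $\rho=0$, $\gamma=\infty$, and $h<1$. The covariance forms of LCRC and LCCF have filters $z-\alpha$, where $\alpha<1$ does not depend on $\epsilon$. As $\epsilon\uparrow1$, the weight $\phi=[h^2(1-\epsilon^2)+a|z-1|^2]^{-1}$ concentrates at $z=1$, where $u\to1$. Thus $c_{pq}/c_{10}\to1$ for every motif. The squared correlation $c_{10}^2/\|c\|^2$ of either measure with the true weight therefore tends to 0.

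For $f^*$, the squared correlation is $1-\theta^2$. At $h=1/2$, it exceeds $8/9$ for every $\epsilon<1$.

## V. Unweighted networks and ideal edge measures

### A. Accuracy of edge detection

For an unweighted network, let $\Phi_\gamma$ be the largest probability of guessing $W_{10}$ correctly from the process $X$ in Eq. (2).

**Theorem 3.** *Consider an unweighted network and fix $m\ge2$.*

*(a) If $N/n\to\gamma\in(0,\infty)$, the best accuracy with which any method decides whether the edge $1\to2$ exists converges to $\Phi_\gamma$. Rules based on two linear PEMs come arbitrarily close to it.*

*(b) If $r_e=d_e$, then $\lim_{\gamma\to\infty}\Phi_\gamma$ is the best accuracy for guessing $\xi_{21}$ from $\xi_{21}+\theta(1-\theta^2)^{-1/2}G$, where $G$ is an independent standard normal variable. Thresholding $f^*$ attains this accuracy whenever $N/n\to\infty$.*

The proof is in Appendix D. For $d_e=1/2$, the accuracy in (b) is $\mathbb P(G\le\sqrt{1-\theta^2}/\theta)$. At $\epsilon=0.9$, it is about $0.9998$ for $h=1/2$ and about $0.77$ for $h=1$.

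### B. Dependence on the number of recorded nodes

**Theorem 4.** *For Gaussian networks, there are constants $c_0,C,n_0>0$, depending only on $h,\epsilon,\rho$, such that for all $n\ge n_0$ and $2\le m\le n$,*

$$c_0\max\{1-2m/n,\,0\}\ \le\ \mathcal R(m,\infty)\ \le\ C\max\{1-2m/n,\,0\}.$$

The proof is in Appendix E. In this ensemble, an ideal edge measure must use at least half of the nodes, and half of them suffice.

## VI. Discussion

Under the assumptions of Theorem 1, accuracy and computational cost do not compete, because linear PEMs are asymptotically optimal. Large networks are difficult for two separate reasons. One is sampling noise: the choice $g=U+\rho V$ in Eq. (3) gives $\mathcal E_\gamma\ge1/(1+4\gamma)$, so recordings must lengthen in proportion to network size. The other is that some combinations of motifs leave no trace in any lagged covariance. They cause the error floor $\mathcal E_\infty$.

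Our results assume dense, centered networks, known parameters, isotropic noise, and no transmission delays. They concern the SDD model at fixed $h$, and we make no claim about the continuous-time Ornstein–Uhlenbeck process. For $\rho\ne0$ or finite $\gamma$, our formula is variational. For unweighted networks, we prove optimality only for fixed $m$ and $N$ proportional to $n$. The exact error for a recorded fraction strictly between 0 and $1/2$ remains open.

## Appendix A: Derivation of the limit law for process motifs

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices. The constant $C$ may change from line to line.

Let $\mathcal K$ be the filled ellipse with real and imaginary semi-axes $1+\rho$ and $1-\rho$. Both ensembles satisfy the assumptions of Theorem 2.10 and Lemma 3.3 of Ref. [18]. These give, for each $\delta>0$, a constant $C$ such that the event

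$$\mathcal G=\big\{\|A\|\le5,\ \text{and }\|(x-A)^{-1}\|\le C\text{ whenever }\operatorname{dist}(x,\mathcal K)\ge\delta\big\}$$

has probability tending to 1.

The map $1/\sigma$ sends the unit disk onto the exterior of $\mathcal K$. Fix $r_1\in(\epsilon,1)$. Choose $\delta$ so small that $(1-UA+\rho U^2)^{-1}$ is bounded on $\mathcal G$ for $|U|\le r_1$, and that

$$\lambda:=\frac{\epsilon r}{1+|\rho|}<1,\qquad r:=1+|\rho|+\delta .$$

On $\mathcal G$, Cauchy's formula gives $\|A^p\|\le Cr^p$. Thus $K$ is stable and Eq. (1) converges geometrically.

**Path sums.** For $\ell=p+q$, let $(Y_{pq})_{ij}$ be the part of $[A^p(A^T)^q]_{ij}$ that comes from sequences of $\ell+1$ distinct nodes. In particular, $Y_{00}=I$. Call an unordered node pair, or a loop, a *link*. Products of centered factors on different sets of links are orthogonal, so $\mathbb E(Y_{pq})_{ij}^2\le1/n$ for $\ell\ge1$.

Each term of $(AY_{pq})_{ij}$ prepends $i$ to a path $v_0,\dots,v_\ell=j$. There are three kinds of contribution.

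1. The terms with $i$ off the path sum to $Y_{p+1,q}$.
2. If $i=v_1$, the first link occurs twice. Replacing its two factors by the mean of their product gives $(1-\ell/n)\rho Y_{p-1,q}$ if $p\ge1$, and $(1-\ell/n)Y_{0,q-1}$ if $p=0$.
3. For each position $t$ with $i=v_t$, what remains is a sum of products of centered factors on distinct links. Each link set occurs at most twice, and each product has second moment at most $Cn^{-\ell-1}$. There are at most $n^{\ell-1}$ products if $i\ne j$, and at most $n^\ell$ if $i=j$.

The third contribution and the $\ell/n$ correction form a remainder with $\mathbb E\|\cdot\|_F^2\le C(\ell+1)^2$. The same reasoning applies to $A^TY_{0q}$. Summing with $Y(U,V)=\sum U^pV^qY_{pq}$ gives, for $|U|,|V|\le r_1$,

$$(1-UA+\rho U^2)\,Y(U,V)=(1-UV)\,Y(0,V)+R_1,$$
$$(1-VA^T+\rho V^2)\,Y(0,V)=I+R_2,$$

where $\mathbb E\|R_i\|_F^2\le C$. Consequently,

$$(1-UV)(1-UA+\rho U^2)^{-1}(1-VA^T+\rho V^2)^{-1}=Y(U,V)+R,$$

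with $\mathbb E[\|R\|_F^2;\mathcal G]\le C$. At $(U,V)=(u,\bar u)$, the recorded block of the left side is $F/\phi$.

By exchangeability, the entries of $R$ have second moments $O(n^{-2})$ off the diagonal and $O(n^{-1})$ on it, restricted to $\mathcal G$. Cauchy's formula extends these bounds to the suprema of the entries and their derivatives over $|U|,|V|\le\epsilon$. This proves tightness, and it shows that $(\zeta_n)_{ij}=\sqrt n\,Y(u,\bar u)_{ij}+o_P(1)$ uniformly for $i\ne j$.

**Off-diagonal entries.** Consider a mixed moment of the variables $\sqrt n(Y_{pq})_{ij}$ with $p+q\ge2$ and $m\geq i>j$. We may discard paths with a recorded interior node, since they contribute $o(1)$ in $L^2$. The remaining sums are independent of the weights among recorded nodes.

In a nonzero term, every link occurs at least twice, so every interior node lies on at least two paths. Only terms in which each lies on exactly two paths survive the normalization. Two paths that share an interior node must then share both adjacent links, and so they coincide. This is Wick's formula.

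On a common path, the motifs $(p,q)$ and $(p',q')$ orient $|p-p'|$ links differently, which gives the covariance $\Sigma$. The bound $\mathbb E[n(Y_{pq})_{ij}^2]\le1$ controls the tail of the series.

**Diagonal entries.** Pass to a subsequence that converges for every $m$. The limit is invariant under relabeling of nodes. For a prime $P\ge m$, the graphs of affine maps give $P^2$ subsets of $\{1,\dots,m\}\times\mathbb Z_P$, each of size $m$, with no node pair in common. Their off-diagonal blocks are independent.

Label each of the $mP$ nodes by a fixed finite-valued function of its diagonal entry. The labels have entropy $O(P)$, which bounds the sum of their mutual informations with the $P^2$ independent blocks. By exchangeability, the mutual information between one block and its own labels is $O(1/P)$. It does not depend on $P$, so it is zero. This proves Lemma 1. ∎

**Sampling noise.** Given $A$, the measure $f_w$ is a Gaussian quadratic form with mean $\oint w\phi\,(\zeta_n)_{21}+o_P(1)$. After multiplication by $\sqrt{N/n}$, its eigenvalues are $O_P(N^{-1/2})$. Its variance then tends to $\oint|w\phi|^2$, because $F\to\phi I$ uniformly. Lyapunov's central limit theorem and linearity in $w$ give Eq. (2). ∎

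## Appendix B: Derivation of the optimal filter

Define

$$D=1-(a+bU)(a+bV),\qquad\tilde D=UV-(aU+b)(aV+b),$$

and $\tilde D_\sigma=\tilde D(\sigma(U),\sigma(V))$. For a real polynomial $\pi(U,V)=\sum\pi_{pq}U^pV^q$ with $\pi_{00}=0$, set

$$g^\pi=\frac{(1-UV)\,\pi(\sigma(U),\sigma(V))}{(1+\rho U^2)(1+\rho V^2)}.$$

Then

$$g^\pi_{10}=\pi_{10},\qquad\phi\,Tg^\pi=b^{-2}|s|^2\pi(s,\bar s).\tag{B1}$$

**Lemma 2.** *We have $\ker T=\tilde D_\sigma\mathcal H$. The functions $g^\pi$ are dense in $\mathcal H$, and those that lie in $\ker T$ are dense in $\ker T$.*

*Proof.* Since $as+b=zs$, we have $\tilde D(s,\bar s)=0$. Hence $\tilde D_\sigma\mathcal H\subseteq\ker T$.

Conversely, the zeros of $\tilde D_\sigma$ in the bidisk are the points $(u(z),u(1/z))$, where $z$ ranges over the points of the Riemann sphere for which neither $z$ nor $1/z$ lies in $a+b\mathcal K$. That ellipse lies inside the unit disk. The parameter set is therefore connected and contains the unit circle. By the identity theorem, each $g\in\ker T$ vanishes at all these zeros.

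The only critical point of $\tilde D$ is $U=V=ab/(1-a^2)$, where $\tilde D<0$. Thus $g/\tilde D_\sigma$ is holomorphic. On the torus, $|a+b/\sigma(U)|<1$ and $|a+b/\sigma(V)|<1$, so $\tilde D_\sigma$ is bounded away from zero near the torus. Also $\tilde D_\sigma(0,0)=-b^2\neq0$. It follows that $g/\tilde D_\sigma\in\mathcal H$.

By Runge's theorem, $U$ is a uniform limit on the closed disk of real polynomials in $\sigma(U)$ without constant term. The functions $\pi(\sigma(U),\sigma(V))$ are therefore dense in $\mathcal H$. Multiplication by $(1+\rho U^2)(1+\rho V^2)$ is invertible. Multiplication by $1-UV$ has dense range, because $(1-UV)/(1-tUV)\to1$ boundedly almost everywhere on the torus as $t\uparrow1$. This proves the first density statement. The second follows from $g^{\tilde D\pi}=\tilde D_\sigma g^\pi$. ∎

The function $g=U\tilde D_\sigma$ lies in $\ker T$ and has $g_{10}=-b^2$. Hence $\mathcal E_\gamma\ge\mathcal E_\infty>0$.

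*Proof of Theorem 2.* Let $\rho=0$, so that $\Sigma=I$ and $u=s$. The polynomial $D$ has no zero on the closed bidisk, and $\tilde D=UV\,D(1/U,1/V)$. Thus $\Theta=\tilde D/D$ has modulus 1 on the torus, and multiplication by $\Theta$ maps $\mathcal H$ isometrically onto $\ker T$. Since $\Theta(0,0)=-\theta$, we have $(\Theta g)_{10}=-\theta g_{10}$. Equation (3) gives $\mathcal E_\infty=\theta^2$.

For the stated filter, $w^*\phi=(1+\theta)(1/u-\bar u)$. Its contributions $c_{0q}$, $q\ge1$, vanish, because $1/u$ and $\bar u=bz/(1-az)$ extend holomorphically to the disk and the latter vanishes at 0. Expanding geometric series gives

$$\sum_{p,q\ge0}U^pV^q\oint u^p\bar u^{\,q}=1+\frac{b^2UV}{D}.$$

Therefore

$$c=(1+\theta)\,U\Big(1+\frac{b^2UV-b^2}{D}\Big)=U+\theta\,U\Theta.\tag{B2}$$

The last equality holds because $D+\theta\tilde D=(1+\theta)\big(1-a^2-b^2-ab(U+V)\big)$. Hence $\|c-U\|^2=\theta^2$. ∎

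## Appendix C: Derivation of the lower bound for all estimators

In this appendix, we prove Theorem 1. Clipping $f_w$ at a large constant and using Eq. (2) gives $\limsup\mathcal R\le\mathcal E_\gamma$. By Fatou's lemma, the reverse inequality follows from the convolution statement, which we now prove.

Choose integers $L$ with $mL=o(n)$ and $L/\log(2+N/n)\to\infty$, and put $k=mL$. A subscript "$-$" denotes a leading $k\times k$ block. We write $(p,i)$ for the index $pm+i$.

### 1. Gaussian likelihoods

**Lemma 3.** *Let $F$ and $F'=F+N^{-1/2}\phi\zeta+R$ be spectral densities whose dimension may grow with $N$. Suppose that $\sup_z\|F-\phi I\|\to0$, that $\sup_z\|R\|_F=o(N^{-1/2})$, and that $\zeta$ is a fixed continuous function supported on a fixed block. Under $F$, the log-likelihood ratio of $N$ observations is*

$$\Delta_N(\zeta)-\tfrac14\oint\|\zeta\|_F^2+o_P(1),$$

*where $\Delta_N$ is linear in $\zeta$ and $\Delta_N(\zeta)\Rightarrow\mathcal N(0,\frac12\oint\|\zeta\|_F^2)$. For any two spectral densities bounded below by a fixed positive multiple of $I$, the total variation distance is at most $C\sqrt N\sup_z\|F'-F\|_F$.*

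*Proof.* Whiten the data under $F$ to obtain a standard normal vector $G$, and let $I+B$ be its covariance under $F'$. The Toeplitz structure gives $\|B\|\le C\sup\|F'-F\|$ and $\|B\|_F\le C\sqrt N\sup\|F'-F\|_F$. Pinsker's inequality yields the last claim.

Under the first hypotheses, $\|B\|\to0$ and $\|B\|_F=O(1)$. The log-likelihood ratio is then

$$\tfrac12(G^TBG-\operatorname{tr}B)-\tfrac14\|B\|_F^2+o_P(1).$$

Dropping $R$, or replacing $F$ by $\phi I$ in the whitening, changes $B$ by $o(1)$ in Frobenius norm. Szegő's theorem for products and inverses of Toeplitz matrices [19] says that the normalized trace of such a product converges to the average of the corresponding product of symbols. Thus $\|B\|_F^2\to\oint\|\zeta\|_F^2$, and Lyapunov's theorem gives normality. ∎

### 2. The joint density of process-motif counts

The density of $A$ is proportional to $e^{-n\mathcal Q(A)/2}$, where

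$$\mathcal Q(A)=\frac{\operatorname{tr}AA^T-\rho\operatorname{tr}A^2}{1-\rho^2}.$$

An orthogonal change of the unrecorded coordinates preserves $\mathcal Q$, $\mathcal G$, the counts $M_{pq}$, and the law of the data. For $i=1,\dots,k$ in turn, rotate the coordinates $i+m,\dots,n$ so that row $i$ has a positive entry in column $i+m$ and zeros after it. The first $k$ rows become $[H\ 0]$, where $H=[H_-\ H_+]$ has $k+m$ columns.

Let $\Xi$ consist of the other $n-k$ rows, with $\rho H_+^T$ subtracted from their top-left block. Polar coordinates and completion of the square show that $\Xi$ is independent of $H$, and that $H$ has density proportional to

$$\prod_{i\le k}H_{i,i+m}^{\,n-m-i}\ \exp\Big(-\frac n2\big[\mathcal Q(H_-)+\|H_+\|_F^2\big]\Big).\tag{C1}$$

Let $H^0$ have entries 1 at $(i,i+m)$, entries $\rho$ at $(i+m,i)$, and zeros elsewhere. The entries $H_{i,i+m}$ are normalized chi variables, and they tend to 1 uniformly. Apart from their contribution, $H-H^0$ is a sum of a bounded number of matrices that each have independent centered Gaussian entries of variance $O(1/n)$. These matrices have norm $O_P(\sqrt{k/n})$. Hence

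$$\|H-H^0\|=o_P(1).\tag{C2}$$

Each fixed $M_{pq}$ is therefore asymptotically a multiple of $I_m$, with a coefficient that does not depend on $m$. Equation (1), together with Lemma 1 for $m=2$, gives

$$\sup_z\|F-\phi I\|=o_P(1).\tag{C3}$$

Stack the rows of $\Pi A^p$ for $0\le p\le L$, and keep their first $k+m$ columns, since the others vanish. This gives a lower triangular matrix

$$\mathcal O=\begin{pmatrix}I_m&0\\0&\mathcal O_-\end{pmatrix}\hat H,\qquad\hat H:=\begin{pmatrix}[I_m\ 0]\\H\end{pmatrix}.\tag{C4}$$

The matrix of motif counts is $\mathcal M=(M_{pq})_{p,q\le L}=\mathcal O\mathcal O^T$. The map $H\mapsto\mathcal M$ is a bijection onto the positive definite matrices with $M_{00}=I_m$.

Write $o_i=\mathcal O_{ii}$, so that $o_i=1$ for $i\le m$ and $H_{i,i+m}=o_{i+m}/o_i$. Row $i$ of $H$ has $i+m$ free entries, so $H\mapsto\mathcal O$ has Jacobian $\prod_{i\le k}o_i^{i+m}$. The map $\mathcal O\mapsto\mathcal M$ has Jacobian proportional to $\prod_io_i^{k+m-i+1}$. Dividing Eq. (C1) by both, the log-density of $\mathcal M$ is

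$$n\Psi(H)-\frac{k+m+1}2\log\det\mathcal M+\text{const},\tag{C5}$$

where

$$\Psi(H)=\sum_{i\le k}\log H_{i,i+m}-\tfrac12\mathcal Q(H_-)-\tfrac12\|H_+\|_F^2 .$$

Direct differentiation shows that $H^0$ is a critical point of $\Psi$ with respect to the free entries.

### 3. Shifting the counts

Fix a nonzero $g=g^\pi$, with $Tg=0$ if $\gamma=\infty$. Let $\mathcal M^\pi$ be the symmetric matrix with entries $\pi_{pq}$ at $((p,2),(q,1))$ and at the transposed positions, and with zeros elsewhere. For fixed real $t$, define the shift

$$\mathcal S_t(\mathcal M,\Xi)=(\mathcal M+\kappa\mathcal M^\pi,\ \Xi),\qquad\kappa=t/\sqrt n.$$

It adds $tg_{10}$ to $\xi_{21}$.

Put $E=\mathcal O^{-1}\mathcal M^\pi\mathcal O^{-T}$. It is a fixed finite linear combination of outer products of the columns $y_{p,i}$ of $\mathcal O^{-1}$. With $J=[I_k\ 0]$ and $y_{-1,i}=0$, Eq. (C4) gives

$$\hat Hy_{p,i}=\begin{pmatrix}\mathbf 1[p=0]\,\mathbf e_i\\Jy_{p-1,i}\end{pmatrix}.$$

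The matrix $\hat H^0$ is the identity plus $\rho$ times a shift, so its inverse has norm at most $1/(1-|\rho|)$. By Eq. (C2) and induction, each fixed $y_{p,i}$ is within $o_P(1)$ of its value at $H^0$. That value is supported on the indices $(j,i)$, and its entries are the coefficients of $U^j$ in $\sigma(U)^p/(1+\rho U^2)$.

Thus $\|E-E^0\|=o_P(1)$, where $E^0$ is symmetric and has bounded rank and norm. Up to transposition, its only nonzero entries are $E^0_{(p,2),(q,1)}=e_{pq}$, the coefficients of $g/(1-UV)$. They decay exponentially, and $g_{pq}=e_{pq}-e_{p-1,q-1}$.

Let $\Lambda$ be the lower Cholesky factor of $Z=I+\kappa E$. The shift replaces $\mathcal O$ by $\mathcal O\Lambda$, and hence $H$ by $H'=\Lambda_-^{-1}H\Lambda$. With $B=HZJ^T$, we have $H'_-=\Lambda_-^{-1}B\Lambda_-^{-T}$. Therefore

$$\|H'\|_F^2=\operatorname{tr}(Z_-^{-1}HZH^T),\qquad\|H'_-\|_F^2=\operatorname{tr}(Z_-^{-1}BZ_-^{-1}B^T),$$

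$$\operatorname{tr}(H'_-)^2=\operatorname{tr}(Z_-^{-1}B)^2,\qquad\sum_i\log\frac{H'_{i,i+m}}{H_{i,i+m}}=\frac12\log\frac{\det Z}{\det Z_-}.$$

Each $\kappa$-derivative of $\Psi(H')$ is thus a fixed linear combination of traces of products of bounded matrices. Every such product contains the bounded-rank matrix $E$. Hence the third derivative is $O_P(1)$ along the shift, and the second derivative at $\kappa=0$ is within $o_P(1)$ of its value at $(H^0,E^0)$.

We now compute that value. The velocity of $H'$ is $\dot H=H^0\dot\Lambda-\dot\Lambda_-H^0$, where $\dot\Lambda$ is the lower triangular part of $E^0$. Write $\alpha=g_{p+1,q}$ and $\beta=g_{p,q+1}$. The only nonzero entries of $\dot H$ are

$$\dot H_{(p,2),(q,1)}=\alpha\,\mathbf 1[q\le p+1]-\rho\beta\,\mathbf 1[q\le p-1],$$
$$\dot H_{(q,1),(p,2)}=\beta\,\mathbf 1[q\ge p]-\rho\alpha\,\mathbf 1[q\ge p+2].$$

Since $H^0$ is critical and $\dot H_{i,i+m}=0$, the second derivative equals $-\mathcal Q(\dot H_-)-\|\dot H_+\|_F^2$. The last term vanishes as $L\to\infty$. The displayed pair of entries contributes to $(1-\rho^2)\mathcal Q(\dot H_-)$ the amount

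$$\begin{cases}(\alpha-\rho\beta)^2,&q<p,\\ \alpha^2+\beta^2-2\rho\alpha\beta,&q\in\{p,p+1\},\\(\beta-\rho\alpha)^2,&q>p+1.\end{cases}$$

For fixed $p+q$, divide these terms by $1-\rho^2$ and sum. The result is the inverse-covariance form of a stationary AR(1) chain, factorized outward from its middle pair. Thus $\mathcal Q(\dot H_-)\to\langle g,\Sigma^{-1}g\rangle$.

The determinant term in Eq. (C5) has second and third derivatives $O_P(k)=o_P(n)$. By Taylor's formula, the shift changes the log-density of $\mathcal M$ by

$$t\Delta_n'-\tfrac12t^2\langle g,\Sigma^{-1}g\rangle+o_P(1),\tag{C6}$$

where $\Delta'_n$ does not depend on $t$.

### 4. Effect on the data

Differentiating $\Lambda\Lambda^T=I+\kappa E$ shows that $\Lambda^{-1}\dot\Lambda$ is the lower triangular part of $\Lambda^{-1}E\Lambda^{-T}$, with the diagonal halved. Hence $\|\Lambda-I\|_F=O_P(n^{-1/2})$, and the shifted network satisfies $\|A'-A\|_F=O_P(n^{-1/2})$.

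On $\mathcal G$, the resolvent identity and Cauchy's formula show that the shifted dynamics is stable with probability tending to 1. They also give $\|M'_{pq}-M_{pq}\|_F\le O_P(n^{-1/2})\,r^{p+q}$ uniformly in $p,q$. For $p,q\le L$, the change is prescribed exactly. Equations (1) and (B1) therefore yield

$$F'-F=\frac{t\phi}{\sqrt n}\big(Tg\,\mathbf e_2\mathbf e_1^T+\overline{Tg}\,\mathbf e_1\mathbf e_2^T\big)+R,$$

with $\sup_z\|R\|_F=O_P(\lambda^Ln^{-1/2})=o_P(N^{-1/2})$.

Let $\mathcal S_t$ leave the data unchanged, and let $\ell_t$ be the change that it causes in the joint log-density of $(\mathcal M,\Xi,\text{data})$. Set $\ell_t=-\infty$ if the shift leaves the support. Equations (C3) and (C6), with Lemma 3, give

$$\ell_t=t\Delta_n-\tfrac12t^2\mathcal J+o_P(1),\qquad\mathcal J=\mathcal J(g),\tag{C7}$$

where $\Delta_n$ does not depend on $t$.

### 5. The convolution

We finish with Hájek's argument [15]. Shifts preserve Lebesgue measure, so for bounded $\varphi$,

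$$\mathbb E\big[e^{\ell_t}\,\varphi\circ\mathcal S_t\big]=\mathbb E\big[\varphi;\ \ell_{-t}>-\infty\big].\tag{C8}$$

Taking $\varphi=1$ and $t=\pm1$ shows that $\Delta_n$ is tight. Equation (C8) also gives $\mathbb E[e^{\ell_t};\ell_t>x]\le\mathbb P(\ell_{-t}<-x)$. Thus $e^{\ell_t}$ is asymptotically uniformly integrable.

Suppose that $\hat\xi-\xi_{21}$ converges in law along a subsequence. Pass to a further subsequence on which $(\hat\xi-\xi_{21},\Delta_n)\Rightarrow(R,\Delta)$. The shift subtracts $tg_{10}$ from the error. Equations (C7) and (C8) give, for real $\omega$ and $t$,

$$\mathbb E\,e^{t\Delta-t^2\mathcal J/2+\mathrm i\omega(R-tg_{10})}=\mathbb E\,e^{\mathrm i\omega R}.$$

The case $\omega=0$ shows that $\Delta$ is Gaussian, so the identity extends analytically to complex $t$. At $t=-\mathrm i\omega g_{10}/\mathcal J$, it becomes

$$e^{\omega^2g_{10}^2/(2\mathcal J)}\,\mathbb E\,e^{\mathrm i\omega R}=\mathbb E\,e^{\mathrm i\omega(R-g_{10}\Delta/\mathcal J)}.$$

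By Lemma 2 and Eq. (3), we can let $g_{10}^2/\mathcal J(g)$ approach $\mathcal E_\gamma$. Then $e^{\omega^2\mathcal E_\gamma/2}\,\mathbb Ee^{\mathrm i\omega R}$ is a continuous pointwise limit of characteristic functions. By Lévy's theorem, it is a characteristic function. This proves Theorem 1. ∎

## Appendix D: Derivation of the optimal accuracy for unweighted networks

Pass to a subsequence along which $(\xi_{21},\zeta_n)$ converges, as in Lemma 1. Given $\delta'>0$, tightness lets us round $\zeta_n$ to one of finitely many functions, with error at most $\delta'$ outside an event of probability $\delta'$. Choose the cells so that their boundaries have zero limiting probability. By the last part of Lemma 3, rounding changes the accuracy of every rule by $O(\delta')$.

For the finitely many rounded functions, Lemma 3 shows that the likelihood ratios relative to $\phi I$ converge jointly. Their limits are the likelihood ratios of a model in which each $\zeta_{ij}$, $i\ge j$, is observed in independent white noise. The ratios and their limits have mean 1, so the ratios are uniformly integrable.

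The best accuracy is the expected maximum of two linear combinations of these ratios, and therefore it converges. Rounding also costs only $O(\delta')$ in the limit model, so we can let $\delta'\to0$. By the independence in Lemma 1, only the $(2,1)$ observation is informative about $\xi_{21}$. This observation is $X$, so the best accuracy tends to $\Phi_\gamma$.

Let $\hat W_{10},\hat W_{01}$ be the $L^2$ projections of $W_{10},W_{01}$ onto the closed span of $X$. An element of that span that is orthogonal to both projections is orthogonal to $W_{10}$ and $W_{01}$. It therefore involves only the Gaussian variables, and it is uncorrelated with the Gaussian parts of the projections. All such elements are jointly independent of $(W_{10},W_{01},\hat W_{10},\hat W_{01})$, so the two projections are sufficient.

The projections are $L^2$ limits of variables $X(w\phi)$. Approximating the optimal rule by continuous randomized rules and using Eq. (2) completes part (a).

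For part (b), we have $\rho=0$, so the binary variables $\xi_{21}$ and $\xi_{12}$ are independent. At $\gamma=\infty$, Eq. (B2) shows that the projections have contribution vectors $U+\theta U\Theta$ and $V+\theta V\Theta$. These vectors are orthogonal. The first has coefficient zero at $(0,1)$, and the second has coefficient zero at $(1,0)$. Thus $\hat W_{01}$ is independent of $(\xi_{21},\hat W_{10})$.

Both $c_{10}$ and $\|c\|^2$ equal $1-\theta^2$, so

$$\hat W_{10}=(1-\theta^2)\,\xi_{21}+\theta\sqrt{1-\theta^2}\,G.$$

The optimal rule thresholds this variable, which is the limit of $f^*$ when $N/n\to\infty$. Finally, $\Phi_\gamma\le\Phi_\infty$, and the accuracy of that threshold rule at finite $\gamma$ tends to $\Phi_\infty$. This proves Theorem 3. ∎

## Appendix E: Derivation of the threshold at half of the nodes

Put $\nu=\max\{n-2m,0\}$. For Gaussian networks, every moment of $\|A\|$ is bounded uniformly in $n$.

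### 1. Upper bound

For stable $K$, let $S$ solve $S-KSK^T=I$. Then $S^{(k)}=\Pi K^kS\Pi^T$ for $k\ge0$. The triple $(\Pi,K,S\Pi^T)$ is almost surely observable and controllable. Indeed, the relevant minors are rational in $K$, and both properties hold for a stable symmetric tridiagonal $K$ with nonzero off-diagonal entries.

Condition on stability, and draw a second network $A'$ from the conditional law given $F$. Two observable and controllable realizations of the same sequence are similar [17]. Hence there is an invertible $\Gamma$ with

$$K'=\Gamma^{-1}K\Gamma,\qquad\Pi\Gamma=\Pi,\qquad\Gamma S'\Pi^T=S\Pi^T.$$

The symmetric matrix $P=\Gamma S'\Gamma^T-S$ satisfies $\Pi P=0$ and $P-KPK^T=\Gamma\Gamma^T-I$. Taking recorded blocks gives $\Pi KPK^T\Pi^T=0$. Moreover,

$$\Pi(K'-K)\Pi^T=\Pi K(\Gamma\Gamma^T-I)\Pi^T=-\Pi K^2PK^T\Pi^T.$$

The columns of $PK^T\Pi^T$ lie in $\ker\Pi\cap\ker\Pi K$, which almost surely has dimension $\nu$. Thus $\Pi(A'-A)\Pi^T$ has rank at most $\nu$, and its expected squared Frobenius norm is at most $C\nu$.

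By exchangeability, $\mathcal R(m,\infty)\le Cn\nu/[m(m-1)]$. This proves the upper bound for $m\ge n/4$. For smaller $m$, use $\mathcal R\le1$.

### 2. Lower bound

Let $\nu\ge1$. We integrate by parts, as in the van Trees inequality [20], along a vector field that preserves $F$.

Use blocks $0,1,2$ of sizes $m,m,\nu$, denoted by superscripts. Rotate the unrecorded coordinates, uniformly among the rotations that make $A^{02}=0$. Put $B=A^{01}$. Since $nBB^T$ is Wishart with $n-m$ degrees of freedom, the density on the linear space $\{A^{02}=0\}$ is proportional to $e^{-\Omega}$, where

$$\Omega=\tfrac n2\mathcal Q(A)-\nu\log|\det B|.$$

Define

$$\boldsymbol\alpha=\big(0,\,0,\,(A^{12})^TB^T\mathbf e_2\big),\qquad\boldsymbol\beta=\big(0,\,B^T\mathbf e_1,\,0\big),$$
$$P=\boldsymbol\alpha\boldsymbol\beta^T+\boldsymbol\beta\boldsymbol\alpha^T,\qquad E=P-KPK^T.$$

We have $\Pi P=0$ and $\Pi K\boldsymbol\alpha=0$, so $E^{00}=0$. Let $X$ be the block lower triangular part of $E$, with the diagonal blocks halved. Then $X+X^T=E$ and $\Pi X=0$. The polynomial vector field $\mathcal V=AX-XA$ satisfies

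$$\mathcal V^{02}=0,\qquad\mathcal V^{01}=BX^{11},\qquad\mathcal V_{21}=\mathbf e_2^TAE\mathbf e_1=-b^2|\boldsymbol\alpha|^2|\boldsymbol\beta|^2.$$

The derivative of $F$ along $\mathcal V$ is $\Pi(z-K)^{-1}E(z^{-1}-K^T)^{-1}\Pi^T$. It vanishes because $\Pi P=0$ and

$$E=(z-K)P(z^{-1}-K^T)+(z-K)PK^T+KP(z^{-1}-K^T).$$

The field also preserves $\chi(z)=\det(z-K)$. Let $\mathcal I$ list the coefficients of $\chi(z)$ and of $\chi(z)\chi(1/z)F(z)$. This polynomial map is constant along $\mathcal V$, and it determines both $F$ and stability.

Set $\Delta(\mathcal V)=\mathcal V\cdot\nabla\Omega-\operatorname{div}\mathcal V$. It is a polynomial, because $\mathcal V^{01}=BX^{11}$. The density is locally Lipschitz with Gaussian tails. Integration by parts against smooth test functions of $\mathcal I$ therefore gives

$$\mathbb E[\Delta(\mathcal V)\mid\mathcal I]=0,\qquad\mathbb E[A_{21}\Delta(\mathcal V)\mid\mathcal I]=\mathbb E[\mathcal V_{21}\mid\mathcal I].$$

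By the Cauchy–Schwarz inequality,

$$\mathcal R(m,\infty)\ge n\,\frac{\mathbb E[\mathcal V_{21};\ K\text{ stable}]^2}{\mathbb E\,\Delta(\mathcal V)^2}.\tag{E1}$$

For the numerator, $|B^T\mathbf e_1|^2$ and $|B^T\mathbf e_2|^2$ are distributed as $\chi^2_{n-m}/n$. Also $|\boldsymbol\alpha|^2$ is $|B^T\mathbf e_2|^2$ times an independent $\chi^2_\nu/n$ variable. For large $n$, we therefore have $|\boldsymbol\alpha|^2|\boldsymbol\beta|^2\ge c_1\nu/n$ with probability at least $1/2$, where $c_1>0$ is a constant. Stability has probability at least $3/4$. The numerator is thus at least a positive constant times $(\nu/n)^2$.

For the denominator, write $\mathcal V'$ for the Jacobian of $\mathcal V$. Integration by parts gives $\mathbb E\Delta(\mathcal V)^2=\mathbb E[\mathcal V\cdot\nabla\Delta(\mathcal V)]$, and differentiation gives

$$\mathcal V\cdot\nabla\Delta(\mathcal V)=n\mathcal Q(\mathcal V)+\nu\operatorname{tr}\big[(X^{11})^2\big]+\operatorname{tr}\big[(\mathcal V')^2\big]+\Delta(\mathcal V'\mathcal V).$$

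The last term has mean zero. Both $X$ and $\mathcal V$ are sums of a bounded number of rank-one terms, each containing exactly one factor $\boldsymbol\alpha$. Let $C_A$ denote a polynomial in $\|A\|$ whose coefficients do not depend on $n$ or $m$. The first two terms are then at most $C_An|\boldsymbol\alpha|^2$.

For the third term, let $G$ be a standard Gaussian element of $\{A^{02}=0\}$, so that $\mathbb E_G\|G\|^2\le Cn$. Then

$$\big|\operatorname{tr}[(\mathcal V')^2]\big|\le\mathbb E_G\|\partial_G\mathcal V\|_F^2\le C_A\big(n|\boldsymbol\alpha|^2+\mathbb E_G|\partial_G\boldsymbol\alpha|^2\big),$$

where

$$\mathbb E_G|\partial_G\boldsymbol\alpha|^2=\nu|B^T\mathbf e_2|^2+\|A^{12}\|_F^2\le2\nu\|A\|^2.$$

Since $\mathbb E|\boldsymbol\alpha|^4\le C(\nu/n)^2$, we obtain $\mathbb E\Delta(\mathcal V)^2\le C\nu$. Equation (E1) now gives $\mathcal R(m,\infty)\ge c_0\nu/n$. This proves Theorem 4. ∎
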